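# Contextual Semibandits via Exposure-Preserving Re-ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual semibandits in which a learner displays $L$ of $K$ items, observes feedback on each, and earns a position-weighted sum of that feedback. A position of small weight reveals as much as the top position, and we ask what this cheap information is worth. For every nonnegative weight vector $w$, with all rankings playable, we show that the minimax regret over $T$ rounds against $N$ policies is
$$\Theta\Big(\sqrt{(K\kappa(w)+\|w\|_1^2)\,T\log N}\Big),$$
provided $K\ge 2L$, $N\ge K^4$ and $T\gtrsim K\log N$. The explicit quantity $\kappa(w)$ compares the top of the list with its bottom, and it can equal the product of the largest and smallest weights. Against adaptive adversaries and for large $K$ and $N$, we also determine the leading constant. Our algorithms re-rank a mixture of policies so that its expected reward is unchanged for every feedback vector, while rarely recommended items are observed more often. For i.i.d. data, the optimal rate is attained with a supervised learning oracle.

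## 1 Introduction

Systems that recommend lists usually value the first position far more than the last. The contextual semibandit model of Krishnamurthy, Agarwal and Dudík [13] expresses this through weights $w_1,\dots,w_L$. An item $a$ shown in position $\ell$ contributes $w_\ell\,y(a)$ to the reward, and the learner observes $y(a)$. Thus the position affects what an item earns, but not what is learned about it.

This suggests exploring at the bottom of the list. It is not clear that doing so can improve a $\sqrt T$ regret bound. Displacing an item may cost a constant per round, and exploration at a constant price typically leads to $T^{2/3}$ regret. Moreover, an agnostic learner has no reward model that would tell it which items are safe to displace.

We show that no such model is needed. The expected reward of a random ranking depends only on the expected weight, or *exposure*, that each item receives. Many distributions over rankings have the same exposures, and some are much more informative than others. Our contributions are as follows.

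1. We characterize exactly which observation probabilities are compatible with given exposures (Theorem 1). This yields a re-ranking step that costs no reward, and a complexity measure $\kappa(w)$.
2. We combine this step with exponential weights and obtain regret at most $\sqrt{(K\kappa+13\|w\|_1^2)\,T\ln N/2}$ against adaptive adversaries (Theorem 2).
3. For i.i.d. data, we attain the same rate, with no extra logarithmic factors, using $\tilde O(KT^{3/2})$ calls to a supervised learning oracle (Theorem 3).
4. We prove matching lower bounds for every nonnegative $w$ (Theorem 4). They determine the minimax regret up to a universal constant, and asymptotically exactly in the adversarial case.

Table 1 compares the result with VCEE, the algorithm of [13].

| Weights $w_\ell$ | VCEE [13] | Minimax (this paper) |
|---|---|---|
| general | $\sqrt L\,\lVert w\rVert_2^2/\lVert w\rVert_1$ | $\sqrt{\kappa(w)}$ |
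| $1$ | $\sqrt L$ | $1$ |
| $1/\log_2(1+\ell)$ | $\sqrt L/\log L$ | $(\log L)^{-1/2}$ |
| $\ell^{-\alpha}$, fixed $0<\alpha<1/2$ | $L^{1/2-\alpha}$ | $L^{-\alpha/2}$ |
| $1/\ell$ | $\sqrt L/\log L$ | $L^{-1/2}$ |
| $2^{1-\ell}$ | $\sqrt L$ | $L^{-1/2}$ |

*Table 1: Order of the coefficient of $\sqrt{KT\log N}$ in the regret, when all rankings are playable and $K\ge L^2$. The VCEE column omits the logarithmic factors hidden in its guarantee.*

**Related work.** Kale et al. [11] extend Exp4 [5] to slates. They obtain regret $O(\sqrt{KLT\log N})$ for unit weights, and $O(L\sqrt{KT\log N})$ when rewards depend arbitrarily on position. VCEE extends the oracle-based method of Agarwal et al. [2] to general weights. Later work treats unweighted slates with sparse rewards [9] or realizable rewards [17]. For $L=1$, the minimax rate was settled by Chase et al. [7]. We know of no earlier tight bound for general weights.

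Without contexts, exploring in the last position is known to be optimal in certain $\log T$ asymptotics [8, 20]. Those algorithms rely on learning the order of the item means, which an agnostic contextual learner cannot do. The vector $w=(1,0,\dots,0)$ corresponds to bandits with additional free observations [3, 18].

Exposure and its polytope are central to fair ranking [12, 19], and we use the freedom that remains once exposures are fixed. Theorem 1(a) combines a polymatroid argument with the convex-order criterion behind Blackwell's comparison of experiments [6]. We sample rankings by the dependent rounding of Gandhi et al. [10]. Wen [21] showed, for feedback graphs, that negative correlation reduces the variance of semibandit estimates. That idea accounts for the whole gain in the unit-weight row of Table 1. The gains below a coefficient of $1$ require re-ranking.

## 2 Preliminaries

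Let $\mathcal A$ be a set of $K$ items. A ranking is a tuple $A=(a_1,\dots,a_L)$ of distinct items, and every ranking may be played. The weights are known and satisfy $w_1\ge\dots\ge w_L\ge0$ and $w_1>0$. We write $W=\|w\|_1$. Squares and minima of vectors are taken coordinatewise, and $z(S)=\sum_{a\in S}z(a)$.

The exposure vector $z_A\in\mathbb R^K$ has $z_A(a_\ell)=w_\ell$ and is zero elsewhere. In round $t$ the environment chooses a context $x_t$ and a vector $y_t\in[0,1]^K$. The learner sees $x_t$, plays $A_t$, earns $\langle z_{A_t},y_t\rangle$, and observes $y_t(a)$ for $a\in A_t$. The mean-zero reward noise of [13] plays no role when $w$ is known, so we omit it.

Given a class $\Pi$ of $N\ge2$ policies mapping contexts to rankings, let $r_t(\pi)=\langle z_{\pi(x_t)},y_t\rangle$ and
$$\mathrm{Regret}=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(r_t(\pi)-\langle z_{A_t},y_t\rangle\big).$$
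In the i.i.d. model, the pairs $(x_t,y_t)$ are drawn independently from a fixed law. We then write $R(\pi)=\mathbb E\,r_t(\pi)$ and $\mathrm{Reg}(\pi)=\max_{\pi'}R(\pi')-R(\pi)$. In the adversarial model, the law of $(x_t,y_t)$ may depend on the learner's algorithm and on earlier rounds.

Let $\mathfrak R_{\rm iid}\le\mathfrak R_{\rm adv}$ be the minimax regrets for the worst class of at most $N$ policies. In [13], a ranking is playable only if some policy recommends it. Our lower bounds transfer to that convention after adding the at most $K^L$ constant policies.

The oracle AMO of [13] takes triples $(x_i,y_i,v_i)$ with $y_i\in\mathbb R^K$ and $v_i\in\mathbb R^L$. It returns a policy maximizing $\sum_{i,\ell}v_{i,\ell}\,y_i(\pi(x_i)_\ell)$. By taking each $v_i$ to be a basis vector, it can maximize any sum of terms that each depend on one context, one position and the item placed there. We assume it breaks ties deterministically, independently of the order of its input.

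A *placement* is a nonnegative $K\times L$ matrix $M$ with column sums $1$ and row sums at most $1$. The entry $M(a,\ell)$ is the probability of showing $a$ in position $\ell$. Its exposure is $Mw$, and its vector of observation probabilities is $M\mathbf 1$. Let $M_A$ be the 0/1 placement of a ranking $A$, so that $z_A=M_Aw$ and $z_A^2=M_Aw^2$.

Finally, we define the complexity measure. For $s\ge0$, let
$$m(s)=\max\Big\{\sum_\ell u_\ell:\ u\in[0,1]^L,\ \langle u,w\rangle\le s\Big\}.$$
This is the number of positions that exposure $s$ can buy, starting from the bottom of the list. The function $m$ is concave and nondecreasing. With $s_k=\sum_{\ell\le k}w_\ell$ and $h_k=\sum_{\ell\le k}w_\ell^2$, set
$$\kappa=\kappa(w)=\max_{1\le k\le L}\frac{h_k}{m(s_k)}.\tag{1}$$
The choices $k=1$ and $k=L$, together with $m(s_k)\ge Ls_k/W$ and $h_k\le w_1s_k$, give
$$\max\{w_1w_L,\ \|w\|_2^2/L\}\ \le\ \kappa\ \le\ w_1W/L.\tag{2}$$
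These bounds determine $\kappa$ up to constants in each specific row of Table 1 except $w_\ell=1/\ell$. In that row, the bottom half of the list has total weight at most $w_1$, so $\kappa\le2\|w\|_2^2/L$.

**Example.** Let $w=(1,\omega,\dots,\omega)$, where $1/\omega\le L-1$ is an integer. Suppose the policies agree on the items in positions $2,\dots,L$ and disagree on which candidate goes first. Following a random policy reveals one candidate per round.

Instead, put a random agreed item first, show $1/\omega$ candidates in lower positions, and fill the rest with random agreed items. When the candidates are equally likely, every item keeps its exposure, and we observe $1/\omega$ times as many candidates.

Here $\kappa=\omega$. Indeed, $h_k\le\omega\,m(s_k)$ holds at $k=1$ and $k=L$, and concavity gives the other cases. The regret therefore scales with the geometric mean of the top and bottom weights.

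## 3 Semibandits with adversarial rewards

We first describe how much can be observed at fixed exposure.

**Theorem 1.** *Let $M$ be a placement, $z=Mw$ and $v=Mw^2$.*

*(a) For $p\in[0,1]^K$, there is a placement $M'$ with $M'w=z$ and $M'\mathbf 1\ge p$ if and only if $p(S)\le m(z(S))$ for all $S\subseteq\mathcal A$.*

*(b) The vector $p=\min\{1,v/\kappa\}$ satisfies this condition.*

Let $\mathrm{Rerank}(M)$ be the placement from part (b), computed by a deterministic linear programming algorithm in $KL$ variables. Since $\sum_av(a)=\|w\|_2^2$, its observation probabilities $q$ satisfy
$$\sum_{a:\,v(a)>0}\frac{v(a)}{q(a)}\le K\kappa+\|w\|_2^2.\tag{3}$$
The left side controls the average variance of importance-weighted reward estimates. Without re-ranking, it can be of order $Kw_1^2$.

We turn a placement into a ranking with the procedure $\mathrm{Round}$ of Lemma 6. It preserves all marginals and makes the displayed items negatively correlated.

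> **Algorithm 1 (Re-ranked Exp4).** Let $G=K\kappa+13W^2$, $\eta=\sqrt{8\ln N/(GT)}$ and $\phi(u)=u/(e^u-1)$. Let $P_1$ be uniform on $\Pi$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$. Set $M_t=\mathrm{Rerank}\big(\sum_\pi P_t(\pi)M_{\pi(x_t)}\big)$ and $q_t=M_t\mathbf 1$.
> 2. Play $A_t\sim\mathrm{Round}(M_t)$, and let $I_a=\mathbf 1(a\in A_t)$.
> 3. For each $\pi$, with $z=z_{\pi(x_t)}$, compute
> $$\hat r_t(\pi)=\sum_{a:\,z(a)>0}\left[\frac{I_a\,z(a)y_t(a)}{q_t(a)}+\frac{I_a-q_t(a)}{\eta}\ln\phi\Big(\frac{\eta z(a)}{q_t(a)}\Big)\right].$$
> 4. Set $P_{t+1}(\pi)\propto P_t(\pi)\,e^{\eta\hat r_t(\pi)}$.

The second term of the estimate has mean zero. In the spirit of exploration by optimization [15], it is chosen to equalize the cost of the update at $y_t(a)=0$ and $y_t(a)=1$. This removes the need for uniform exploration and gives the right constant.

**Theorem 2.** *In the adversarial model, Algorithm 1 has regret at most $\sqrt{(K\kappa+13W^2)\,T\ln N/2}$.*

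## 4 Semibandits with a supervised learning oracle

Algorithm 1 enumerates $\Pi$. For i.i.d. data we avoid this by solving a feasibility problem modeled on those of [2, 13]. This is possible because Theorem 1(b) bounds the observation probabilities in terms of a linear function of the policy weights $Q$, namely
$$v_Q(a\mid x)=\sum_\pi Q(\pi)\,z_{\pi(x)}(a)^2.$$

> **Algorithm 2 (Re-ranked VCEE).** Let $\Gamma=K\kappa+W^2$ and $\hat R_0\equiv0$. Let $U$ be the placement with all entries $1/K$. For epochs $j=0,1,\dots$:
>
> 1. Set $n=2^j\lceil\ln 2N\rceil$ and
> $$\eta=\sqrt{\frac{\ln 2N}{\Gamma n}},\qquad\beta=32\eta\kappa,\qquad\gamma=\frac1{2\sqrt n},\qquad\nu=\frac{w_1^2}{K\sqrt n}.$$
> 2. Let $\hat\pi$ maximize $\hat R_j$, and set $\widehat{\mathrm{Reg}}(\pi)=\hat R_j(\hat\pi)-\hat R_j(\pi)$.
> 3. For rounds $i=1,\dots,n$, numbered within the epoch:
>    - Observe $x_i$ and solve OP on $x_1,\dots,x_i$ to obtain $Q_i$. Put the missing mass on $\hat\pi$ to obtain a distribution $\tilde Q_i$.
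>    - Set $M_i=\mathrm{Rerank}\big((1-\gamma)\sum_\pi\tilde Q_i(\pi)M_{\pi(x_i)}+\gamma U\big)$ and $q_i=M_i\mathbf 1$.
>    - Play $A_i\sim\mathrm{Round}(M_i)$.
> 4. Set $\hat R_{j+1}=\frac1n\sum_i\hat r_i$, where
> $$\hat r_i(\pi)=\sum_{a\in A_i}\frac{z_{\pi(x_i)}(a)\,y_i(a)}{q_i(a)+\eta z_{\pi(x_i)}(a)}.$$
>
> **Optimization problem (OP).** Let $c_\pi=2K+\widehat{\mathrm{Reg}}(\pi)/\beta$, and let $\hat{\mathbb E}$ average over the given contexts. Find $Q\ge0$ such that
> $$\sum_\pi Q(\pi)c_\pi\le2K,\tag{4}$$
> $$V_\pi(Q):=\hat{\mathbb E}\sum_a\frac{z_{\pi(x)}(a)^2}{v_Q(a\mid x)+\nu}\le c_\pi\quad\text{for all }\pi.\tag{5}$$

Constraint (4) implies $\sum_\pi Q(\pi)\le1$. The estimates use implicit exploration [16].

Unlike in VCEE, the current context is part of the input to OP. This lets us replace uniform convergence of the variance constraints by an exchangeability argument, using the reverse-martingale technique of Aden-Ali et al. [1].

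**Theorem 3.** *In the i.i.d. model with $T\ge\ln 2N$, Algorithm 2 has regret $O\big(\sqrt{(K\kappa+W^2)T\log N}\big)$. It makes $O(KT^{3/2}\log(KT))$ calls to AMO and otherwise runs in time polynomial in $K$ and $T$.*

## 5 Lower bounds

A learner need not preserve exposures. It could, for instance, give up some reward in order to observe more. The next theorem shows that this does not improve the rate for any $w$.

**Theorem 4.** *(a) For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon\ge1$, depending only on $\epsilon$, with the following property. If $K\ge C_\epsilon L$, $N>K^3$ and $T\ge C_\epsilon K\ln N$, then*
$$\mathfrak R_{\rm adv}\ge(1-\epsilon)\sqrt{\tfrac12K\kappa T\ln(N/K^3)},\qquad\mathfrak R_{\rm iid}\ge(\tfrac12-\epsilon)\sqrt{\tfrac12K\kappa T\ln(N/K^3)}.$$

*(b) If $K\ge2L$ and $T\ge\log_2N$, then $\mathfrak R_{\rm iid}\ge\frac W{16}\sqrt{T\lfloor\log_2N\rfloor}$.*

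**Corollary 5.** *There is a universal constant $C$ such that, whenever $K\ge2L$, $N\ge K^4$ and $T\ge CK\ln N$, both $\mathfrak R_{\rm iid}$ and $\mathfrak R_{\rm adv}$ are*
$$\Theta\Big(\sqrt{(K\kappa(w)+\|w\|_1^2)\,T\ln N}\Big),$$
*with universal implied constants. If $K/L^2$, $\ln N/\ln K$ and $T/(K\ln N)$ all tend to infinity, then uniformly in $w$,*
$$\mathfrak R_{\rm adv}=(1+o(1))\sqrt{\kappa(w)\,KT\ln N/2}.$$

*Proof.* Theorem 2 gives the upper bounds. Take $C=C_{1/4}$. If $K\ge CL$, combine both parts of Theorem 4 with $\ln(N/K^3)\ge\frac14\ln N$. Otherwise (2) gives $K\kappa\le CW^2$, and part (b) suffices. For the last claim, (2) gives $\kappa\ge W^2/L^2$, so $W^2=o(K\kappa)$. ∎

Return to the example, with $K$ large. A learner that leaves the agreed items in place faces an ordinary contextual bandit. By the case $L=1$ of Theorem 4, its worst-case regret has order at least $\sqrt{KT\log N}$. The optimal order is $\sqrt{\omega KT\log N}$, so moving items on which all policies agree is necessary.

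## 6 Proof sketches

Complete proofs are in the appendices.

**Theorem 1.** The inequalities $p(S)\le m(z(S))$ define a polymatroid, so $p$ can be raised until its total is $L$. The same inequalities then compare the ratios $z(a)/p(a)$ with the weights in convex order, and separation produces $M'$.

**Theorems 2 and 3.** Re-ranking leaves the expected reward unchanged, so only estimation error has to be bounded. Individual items contribute $K\kappa$ through Theorem 1(b). Pairs of items contribute $W^2$ because of negative correlation.

**Theorem 4.** Let $k$ attain the maximum in (1). Policies put random candidates in the top $k$ positions and fixed anchors below. One hidden policy has its candidates boosted in proportion to their exposure.

The anchors receive a bonus that acts as a price on exposure. Since $k$ is a maximizer, this price makes every observed candidate cost regret proportional to $\kappa$, wherever it is shown. A change of measure then shows that order $K\ln N$ observations, divided by the squared size of the boost, are needed to find the hidden policy.

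## 7 Discussion

The value of low-weight positions is captured by a single number, $\kappa(w)$, and the learner can collect this value without modeling the rewards. Our results concern expected regret with known nonnegative weights and unrestricted rankings. They also rely on the assumption in [13] that feedback does not deteriorate down the list. We leave three questions open.

1. Is the leading constant for i.i.d. data smaller than the adversarial one? Our bounds leave a factor of two.
2. Can a learner adapt to $\kappa(w)$ when $w$ must be estimated from the rewards?
3. What replaces $\kappa$ when weights have both signs, or when some rankings are forbidden?

## Appendix A: Proof of Theorem 1

**Necessity in (a).** Given $M'$ and $S$, the vector $u_\ell=\sum_{a\in S}M'(a,\ell)$ lies in $[0,1]^L$ and has $\langle u,w\rangle=z(S)$. Hence $p(S)\le\sum_\ell u_\ell\le m(z(S))$.

**Sufficiency in (a).** Among vectors $q$ with $p\le q\le\mathbf 1$ and $q(S)\le m(z(S))$ for all $S$, choose one maximizing $q(\mathcal A)$. We first show that $q(\mathcal A)=L$.

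Call $S$ tight if $q(S)=m(z(S))$. For tight $S$ and $S'$, concavity of $m$ gives
$$q(S\cup S')\ge m(z(S))+m(z(S'))-m(z(S\cap S'))\ge m(z(S\cup S')).$$
So the union $S^*$ of all tight sets is tight or empty. By maximality, $q=1$ outside $S^*$.

The vector $M\mathbf 1$ satisfies the set constraints, by necessity. Thus $q(S^*)\ge(M\mathbf 1)(S^*)$, and therefore $q(\mathcal A)\ge L$. Also $q(\mathcal A)\le m(W)=L$.

If $q(a)=0$, then $L\le m(W-z(a))$, which forces $z(a)=0$.

It remains to find a nonnegative $M'$ with unit column sums and $(M'w,M'\mathbf 1)=(z,q)$. The attainable pairs form a compact convex set. Its support function at $(\alpha,\beta)\in\mathbb R^K\times\mathbb R^K$ is $\sum_\ell\psi(w_\ell)$, where $\psi(s)=\max_a(\alpha_as+\beta_a)$. Since
$$\langle\alpha,z\rangle+\langle\beta,q\rangle\le\sum_{a:\,q(a)>0}q(a)\,\psi\big(z(a)/q(a)\big),$$
it suffices to bound the right side by $\sum_\ell\psi(w_\ell)$ for every convex piecewise linear $\psi$.

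On $[0,\infty)$, such a $\psi$ is an affine function plus a nonnegative combination of hinges $(\lambda-s)_+$ with $\lambda>0$. Affine functions give equality, because $q(\mathcal A)=L$ and $z(\mathcal A)=W$. For a hinge, let $S=\{a:\lambda q(a)>z(a)\}$ and let $u$ attain $m(z(S))$. Then
$$\sum_a(\lambda q(a)-z(a))_+=\lambda q(S)-z(S)\le\sum_\ell u_\ell(\lambda-w_\ell)\le\sum_\ell(\lambda-w_\ell)_+.$$

**Part (b).** Fix $S$ and let $u_\ell=\sum_{a\in S}M(a,\ell)$. With $s_0=h_0=0$, write $z(S)=(1-t)s_{k-1}+ts_k$ for some $k$ and $t\in[0,1]$. Then
$$v(S)=w_kz(S)+\sum_\ell u_\ell w_\ell(w_\ell-w_k)\le w_kz(S)+h_{k-1}-w_ks_{k-1}=(1-t)h_{k-1}+th_k.$$
By (1) and concavity, the right side is at most $\kappa\,m(z(S))$. ∎

The following lemma analyzes the rounding scheme of [10]. We include a proof because we need negative correlation between items, not between edges.

**Lemma 6.** *Given a placement $M$ with $q=M\mathbf 1$, one can sample in polynomial time a ranking $A$ with $\mathbb E M_A=M$ and the following property. If $\chi_a:[0,1]\to[0,\infty)$ are affine functions that are all nondecreasing or all nonincreasing, then*
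$$\mathbb E\prod_a\chi_a(\mathbf 1(a\in A))\le\prod_a\chi_a(q(a)).$$
*In particular, $\mathbb P(S\subseteq A)\le\prod_{a\in S}q(a)$.*

*Proof.* Form the bipartite graph on items and positions whose edges are the entries of $M$ in $(0,1)$. No position has degree one. Take a cycle or, if there is none, a maximal path. Both ends of such a path are items, so in either case the length is even.

Add $\xi$ and $-\xi$ alternately along the chosen edges. Here $\xi$ has mean zero and is supported on the two endpoints of the interval of values that keep these entries in $[0,1]$.

Column sums do not change. Row sums change only at the two ends of a path, by $\xi$ and $-\xi$. Each of these two rows has a single nonzero entry, so the result is again a placement. Each step makes a new entry integral, so after at most $KL$ steps we reach some $M_A$.

The matrix is a martingale. At each step $\prod_a\chi_a(q(a))$ is a concave function of $\xi$, so this product is a supermartingale. ∎

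## Appendix B: Proof of Theorem 2

If $\eta W>1$, then $T<\ln N$ and the trivial bound $WT$ suffices. So assume $\eta W\le1$.

We begin with a scalar inequality. Let $u>0$, $y\in[0,1]$ and $f=uy+\ln\phi(u)$. We claim that
$$|e^f-1|\le u\qquad\text{and}\qquad0\le e^f-1-f\le\min\{u,\,u^2/8\}.\tag{6}$$
Write $\phi=\phi(u)$. The interval $[\phi,\phi e^u]$ has length $u$ and contains both $1$ and $e^f$, which gives the first claim.

The function $e^f-1-f$ is convex in $y$ and equals $\phi-1-\ln\phi$ at both $y=0$ and $y=1$. This value is at most $-\ln\phi\le u$. It also equals $\ln(1+p(e^u-1))-pu$ for $p=(1-\phi)/u\in[0,1]$. By Hoeffding's lemma it is therefore at most $u^2/8$.

Fix a round, condition on the past and on $(x_t,y_t)$, and drop the index $t$. Fix $\pi$ and let $z=z_{\pi(x)}$. For items with $z(a)>0$, which have $q(a)>0$, set
$$u_a=\eta z(a)/q(a),\qquad f_a=u_ay(a)+\ln\phi(u_a),\qquad d_a=e^{f_a}-1.$$
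Then $\eta\hat r(\pi)=\sum_a\big(I_af_a-q(a)\ln\phi(u_a)\big)$ and $\mathbb E\hat r(\pi)=r(\pi)$.

By (6), $\sum_aq(a)|d_a|\le\eta W$. Expanding the product and applying Lemma 6 to the terms of degree at least two gives
$$\mathbb E\prod_a(1+I_ad_a)\le1+\sum_aq(a)d_a+(e^{\eta W}-1-\eta W)\le\exp\Big(\sum_aq(a)d_a+\eta^2W^2\Big).$$
Therefore $\mathbb Ee^{\eta\hat r(\pi)}\le\exp(X_\pi+\eta^2W^2)$, where
$$X_\pi=\eta r(\pi)+\sum_aq(a)(d_a-f_a).$$
By (6), $0\le X_\pi\le2\eta W$ and $X_\pi\le\eta r(\pi)+\frac{\eta^2}8\sum_az(a)^2/q(a)$.

Now apply Jensen's inequality, then Hoeffding's lemma to $X_\pi$ under $\pi\sim P$, and then (3):
$$\mathbb E\ln\sum_\pi P(\pi)e^{\eta\hat r(\pi)}\le\sum_\pi P(\pi)X_\pi+\tfrac32\eta^2W^2\le\eta\sum_\pi P(\pi)r(\pi)+\frac{\eta^2G}8.$$
Because exposure is preserved, $\sum_\pi P(\pi)r(\pi)$ is the learner's expected reward.

Summed over rounds, the logarithms on the left telescope to at least $\eta\sum_t\hat r_t(\pi)-\ln N$ for every $\pi$. The regret is thus at most $\ln N/\eta+\eta GT/8=\sqrt{GT\ln N/2}$. ∎

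## Appendix C: Proof of the regret bound in Theorem 3

Fix an epoch $j$ and condition on the earlier epochs. Let $\varepsilon_j=\eta\Gamma=\sqrt{\Gamma\ln(2N)/n}$, and define
$$D_j=\max_\pi\Big(|\hat R_j(\pi)-R(\pi)|-\tfrac12\mathrm{Reg}(\pi)\Big)\ge0.$$
This definition gives $|\max\hat R_j-\max R|\le D_j$, and hence
$$\tfrac12\mathrm{Reg}(\pi)-2D_j\le\widehat{\mathrm{Reg}}(\pi)\le\tfrac32\mathrm{Reg}(\pi)+2D_j.\tag{7}$$

Let $\mathcal G_i$ be generated by the multiset $\{x_1,\dots,x_i\}$ and by $x_{i+1},\dots,x_n$. The solver in Appendix D is deterministic and symmetric in the contexts, so $Q_i$ is $\mathcal G_i$-measurable. Given $\mathcal G_i$, the context $x_i$ is uniform on the multiset.

**Lemma 7.** *For every epoch $j$, we have $\mathbb ED_j\le100\,\varepsilon_j$.*

*Proof.* With $z=z_{\pi(x_i)}$, define
$$b_i(\pi)=\sum_a\frac{\eta z(a)^2}{q_i(a)+\eta z(a)}\in[0,W].$$
We bound three sources of error.

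*Sampling of rankings.* Condition on all pairs $(x_i,y_i)$ of the epoch. The rankings $A_i$ are then independent. Let $\xi_a=\eta z(a)y_i(a)/(q_i(a)+\eta z(a))\in[0,1]$. Lemma 6 and $e^{\pm\xi}\le1\pm\xi+\xi^2$ give
$$\mathbb Ee^{\pm\eta\hat r_i(\pi)}\le\exp\sum_aq_i(a)(\pm\xi_a+\xi_a^2).$$
Here $\sum_aq_i(a)\xi_a^2\le\eta b_i(\pi)$, and $\sum_aq_i(a)\xi_a$ lies between $\eta(r_i(\pi)-b_i(\pi))$ and $\eta r_i(\pi)$. By Fact 9,
$$Z_1:=\max_\pi\Big(\Big|\sum_i(\hat r_i(\pi)-r_i(\pi))\Big|-2\sum_ib_i(\pi)\Big)$$
satisfies $\mathbb EZ_1\le\ln(2N)/\eta=n\varepsilon_j$.

*Size of the terms $b_i$.* The placement $M$ passed to Rerank satisfies $Mw^2\ge\frac12(v_{Q_i}(\cdot\mid x_i)+\nu)$. Theorem 1(b) therefore gives
$$\frac1{q_i(a)}\le1+\frac{2\kappa}{v_{Q_i}(a\mid x_i)+\nu}.$$
By exchangeability and (5),
$$\mathbb E[b_i(\pi)\mid\mathcal G_i]\le\eta W^2+2\eta\kappa c_\pi\le B_\pi:=4\varepsilon_j+\widehat{\mathrm{Reg}}(\pi)/16.$$
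Since $e^u\le1+2u$ on $[0,1]$, it follows that $\mathbb E[e^{(b_i(\pi)-2B_\pi)/W}\mid\mathcal G_i]\le1$.

For $i'>i$, the variable $b_{i'}(\pi)$ is $\mathcal G_i$-measurable. We can thus integrate out the factors in the order $i=1,2,\dots,n$ and obtain
$$\mathbb E\exp\Big(\sum_i(b_i(\pi)-2B_\pi)/W\Big)\le1.$$
By Fact 9 and $n\ge\ln 2N$, the variable $Z_2:=\max_\pi\sum_i(b_i(\pi)-2B_\pi)$ has $\mathbb EZ_2\le W\ln N\le n\varepsilon_j$.

*Sampling of data.* Again by Fact 9, $Z_3:=\max_\pi|\sum_ir_i(\pi)-nR(\pi)|$ has $\mathbb EZ_3\le n\varepsilon_j$.

Let $Z=(Z_1+2Z_2+Z_3)/n$. Combining the three definitions with (7), for every $\pi$,
$$|\hat R_{j+1}(\pi)-R(\pi)|\le4B_\pi+Z\le16\varepsilon_j+\tfrac38\mathrm{Reg}(\pi)+\tfrac12D_j+Z.$$
Hence $\mathbb ED_{j+1}\le20\varepsilon_j+\frac12\mathbb ED_j$. We have $D_0\le W\le\sqrt2\,\varepsilon_0$ and $\varepsilon_{j+1}=\varepsilon_j/\sqrt2$. Since $70\le100/\sqrt2$, the claim follows by induction. ∎

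We now bound the regret in round $i$ of epoch $j$. Let $\bar r(\pi,x)=\mathbb E[r_i(\pi)\mid x_i=x]$. Exposure is preserved, so the learner's expected reward is at least
$$\mathbb E\sum_\pi\tilde Q_i(\pi)\bar r(\pi,x_i)-\gamma W.$$
Conditioning on $\mathcal G_i$ replaces $\bar r(\pi,x_i)$ by its average over $x_1,\dots,x_i$. By Fact 9, the expected reward is therefore at least
$$\mathbb E\sum_\pi\tilde Q_i(\pi)R(\pi)-W\sqrt{\ln N/(2i)}-\gamma W.$$
By (7) and (4),
$$\sum_\pi\tilde Q_i(\pi)\mathrm{Reg}(\pi)\le4K\beta+4D_j\le128\varepsilon_j+4D_j.$$

Sum over $i\le n$, using Lemma 7 and $\gamma W\le\varepsilon_j$. The epoch, or any initial part of it, contributes at most
$$531\,n\varepsilon_j=531\sqrt{\Gamma n\ln 2N}.$$
The epoch lengths double and never exceed $2T$, so the total is $O(\sqrt{\Gamma T\log N})$. ∎

## Appendix D: Proof of the oracle complexity bound in Theorem 3

We adapt the coordinate descent method of [2]. Let $\rho=w_1^2/\nu=K\sqrt n$. Start from $Q=0$ and repeat two steps:

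1. If (4) fails, scale $Q$ down so that it holds with equality.
2. Find $\pi$ maximizing $V_\pi(Q)-c_\pi$. If the maximum is at most zero, stop. Otherwise add $1/(2\rho)$ to $Q(\pi)$.

Up to a constant, $V_\pi(Q)-c_\pi$ equals $V_\pi(Q)+\hat R_j(\pi)/\beta$. Step 2 is therefore one call to AMO, as is the computation of $\hat\pi$. On stopping, $Q$ solves OP.

Consider the potential
$$\Phi(Q)=\tfrac12\sum_\pi Q(\pi)c_\pi-\hat{\mathbb E}\sum_a\ln\big(1+v_Q(a\mid x)/\nu\big),\qquad\Phi(0)=0.$$
For $t>0$,
$$t\,\frac{d}{dt}\Phi(tQ)\ge\tfrac12\sum_\pi tQ(\pi)c_\pi-K.$$
The right side is nonnegative as long as $tQ$ violates (4), so Step 1 does not increase $\Phi$. After Step 1 we have $v_Q\le w_1^2$, and so $\Phi\ge-K\ln(1+\rho)$.

In Step 2, each quantity $v_Q(a\mid x)+\nu$ grows by a factor $1+\xi$ with $0\le\xi\le1/2$. Since $\ln(1+\xi)\ge\frac34\xi$ in this range, $\Phi$ decreases by at least
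$$\frac1{2\rho}\Big(\frac34V_\pi(Q)-\frac12c_\pi\Big)\ge\frac{c_\pi}{8\rho}\ge\frac K{4\rho}.$$
There are thus at most $4\rho\ln(1+\rho)$ additions per round. This also bounds the support of $Q$. Since $n\le2T$, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

### E.1 The instances for part (a)

Fix $\delta\in(0,1/4)$, to be chosen in terms of $\epsilon$. Let $k$ be the smallest maximizer in (1), so that $w_k>0$. Write $s=s_k$, $h=h_k$ and $m_*=m(s)$. Then $\kappa m_*=h$ and $1\le m_*\le L$.

Since $\kappa m(s_{k-1})\ge h-w_k^2$, the chord of $\kappa m$ over $[s_{k-1},s_k]$ has slope at most $w_k$. Concavity and monotonicity then give
$$\kappa\max\{m_*,m(s')\}\le h+w_k(s'-s)_+\qquad\text{for all }s'\ge0.\tag{8}$$

Call $L-k$ of the items *anchors* and the remaining $K'=K-L+k$ items *candidates*. A context is a tuple of $N$ independent random rankings. Each has uniformly random distinct candidates in its first $k$ positions, followed by the anchors in a fixed order. Contexts are i.i.d., and policy $\pi_i$ plays the $i$th ranking.

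Let $\zeta_i$ be the exposure vector of the $i$th ranking with its anchor coordinates set to zero. Then $\|\zeta_i\|_2^2=h$. For each candidate $a$, we have $\mathbb E\zeta_i(a)=s/K'$ and $\mathbb E\zeta_i(a)^2=h/K'$.

Fix a learner, described by the conditional law of $A_t$ given $x_t$ and the observed history $\mathcal F_{t-1}$. Let $\mathbb E_t$ denote expectation over $(x_t,A_t)$ given $\mathcal F_{t-1}$. It does not depend on how the vectors $y$ are generated.

Let $\bar s_t$ be the $\mathbb E_t$-expected total exposure given to candidates, and $\bar n_t$ the expected number of candidates shown. By the definition of $m$, we have $\bar n_t\le m(\bar s_t)$.

Draw $J$ uniformly from $\{1,\dots,N\}$. Given $J$, the past and $x_t$, the coordinates of $y_t$ are independent Bernoulli variables. A candidate $a$ has mean $\frac12+\theta\zeta_J(a)$, and an anchor has mean $\frac12+g_t$. Here
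$$\theta^2=\frac{1-\delta}{(1+\delta)^5}\cdot\frac{K\ln(N/K^3)}{2m_*hT},$$
and we use two choices of $g_t$:

- In the i.i.d. case, $g_t=\theta w_k/2$. We set $\lambda=1/2$.
- In the adversarial case, $g_t=\theta w_k\mathbf 1(\bar s_t>s)$. We set $\lambda=1$.

For $C_\epsilon$ large enough in terms of $\delta$, we have
$$2\theta\sqrt h\le\delta,\qquad L\le\delta K',\qquad L\le\delta T.$$
In particular, all means lie in $[0,1]$.

Call the resulting law $\mathbb P$. Let $\mathbb P_0$ be the same law except that every candidate has mean $\frac12$. Under $\mathbb P_0$, the index $J$ is independent of the history.

### E.2 The price of observations

For each $i$, define the $\mathcal F_{t-1}$-measurable quantity
$$e_{t,i}=\max\Big\{\big|\mathbb E_t\langle z_{A_t},\zeta_i-\mathbb E\zeta_i\rangle\big|,\ \big|\mathbb E_t\langle\mathbf 1_{A_t},\zeta_i^2-\mathbb E\zeta_i^2\rangle\big|\Big\},$$
where $\mathbf 1_{A_t}$ is the indicator vector of the displayed items. It measures how strongly the learner targets $\pi_i$ in round $t$.

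The random vectors $\zeta_i-\mathbb E\zeta_i$ are orthogonal in $L^2$, with squared norms at most $h$. The vectors $\zeta_i^2-\mathbb E\zeta_i^2$ are also orthogonal, with squared norms at most $h^2$. Moreover $\|z_{A_t}\|_2^2\le Lh$ and $\|\mathbf 1_{A_t}\|_2^2=L$. Bessel's inequality gives
$$\sum_ie_{t,i}^2\le2Lh^2.\tag{9}$$

Under $\mathbb P$, the expected regret against $\pi_J$ in round $t$, given $\mathcal F_{t-1}$ and $J$, is
$$\Delta_t=\theta h+g_t(\bar s_t-s)-\theta\,\mathbb E_t\langle z_{A_t},\zeta_J\rangle.$$
Since $0\le g_t\le\theta w_k$, the policy $\pi_J$ ranks items by decreasing mean. Hence $\Delta_t\ge0$.

Let $c_t=\max\{m_*,\bar n_t\}$. For both choices of $g_t$,
$$\theta h+g_t(\bar s_t-s)\ge\lambda\theta\big(h+w_k(\bar s_t-s)_+\big)\ge\lambda\theta\kappa c_t.$$
The first inequality uses $w_ks\le h$ in the i.i.d. case, and the second is (8).

Next, $Ws\le Ls^2/k\le Lh$, so
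$$\mathbb E_t\langle z_{A_t},\zeta_J\rangle\le Ws/K'+e_{t,J}\le\delta h+e_{t,J}.$$
Therefore
$$\Delta_t\ge\theta\,(\lambda\kappa c_t-\delta h-e_{t,J}).\tag{10}$$

We measure time by observations, in the spirit of the stopping argument in [14]. Let $\tau$ be the first $t$ with $\sum_{u\le t}c_u\ge m_*T$. Then $\tau\le T$ and $\sum_{t\le\tau}c_t\le m_*T+L$.

Let $\sigma$ be the largest $t\in\{0,\dots,\tau\}$ with $\sum_{u\le t}e_{u,J}\le\delta hT/K$, and let $B=\{\sigma<\tau\}$. Outside $B$, sum (10) over $t\le\tau$ and use $\Delta_t\ge0$ for the later rounds. This gives
$$\mathbb E\sum_{t\le T}\Delta_t\ge(1-\mathbb P(B))\,(\lambda-2\delta)\,\theta hT.\tag{11}$$

### E.3 The hidden policy is rarely found

**Lemma 8.** *If $C_\epsilon$ is large enough in terms of $\delta$, then $\mathbb P(B)\le\delta$.*

*Proof.* By (9) and the triangle inequality, the vector $(\sum_{t\le T}e_{t,i})_i$ has Euclidean norm at most $\sqrt{2L}\,hT$. So at most $2LK^2/\delta^2$ of its coordinates exceed $\delta hT/K$. Since $J$ is independent of the history under $\mathbb P_0$,
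$$\mathbb P_0(B)\le\frac{2LK^2}{\delta^2N}.$$

We transfer this bound to $\mathbb P$ by Hölder's inequality, as in Arimoto's strong converse [4]. The event $\{t\le\sigma\}$ is determined by $(J,\mathcal F_{t-1})$, and $B$ is determined by $J$ and the first $\sigma$ rounds. Hence $\mathbb P(B)=\mathbb E_0[\Lambda\mathbf 1_B]$, where
$$\Lambda=\prod_{t\le\sigma}\Lambda_t,\qquad\Lambda_t=\prod_{a\in A_t}\big(1+2\theta\zeta_J(a)(2y_t(a)-1)\big).$$

For $|u|\le\delta$, Taylor's theorem gives
$$\tfrac12\big[(1+u)^{1+\delta}+(1-u)^{1+\delta}\big]\le1+\frac{\delta(1+\delta)}{2(1-\delta)}u^2.$$
Therefore $\mathbb E_0[\Lambda_t^{1+\delta}\mid J,\mathcal F_{t-1},x_t,A_t]\le e^X$, where
$$X=\frac{2\delta(1+\delta)}{1-\delta}\,\theta^2\langle\mathbf 1_{A_t},\zeta_J^2\rangle\le\delta.$$
Using $e^X\le1+(1+\delta)X$ and $\mathbb E_t\langle\mathbf 1_{A_t},\zeta_J^2\rangle\le c_th/K'+e_{t,J}$, we obtain
$$\mathbb E_0[\Lambda_t^{1+\delta}\mid J,\mathcal F_{t-1}]\le\exp\Big(\frac{2\delta(1+\delta)^2}{1-\delta}\,\theta^2\Big(\frac{c_th}{K'}+e_{t,J}\Big)\Big).$$

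By the definitions of $\tau$ and $\sigma$,
$$\sum_{t\le\sigma}\Big(\frac{c_th}{K'}+e_{t,J}\Big)\le\frac{(m_*T+L)h}{K'}+\frac{\delta hT}K\le(1+\delta)^3\,\frac{m_*hT}K.$$
Dividing each $\Lambda_t^{1+\delta}$ by its conditional bound and multiplying over $t$ gives a supermartingale. Stopping it at $\sigma$ and substituting the value of $\theta$ yields $\mathbb E_0\Lambda^{1+\delta}\le(N/K^3)^\delta$.

By Hölder's inequality,
$$\mathbb P(B)\le\Big(\mathbb P_0(B)\,\frac N{K^3}\Big)^{\delta/(1+\delta)}\le\Big(\frac{2L}{\delta^2K}\Big)^{\delta/(1+\delta)}.$$
This is at most $\delta$ once $K/L$ is large enough. ∎

By (11) and Lemma 8, the regret averaged over $J$ is at least
$$(1-\delta)(\lambda-2\delta)\sqrt{\frac{1-\delta}{(1+\delta)^5}}\ \sqrt{\tfrac12K\kappa T\ln(N/K^3)}.$$
Some fixed value of $J$ attains at least this average. Choosing $\delta$ small in terms of $\epsilon$ proves part (a). ∎

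### E.4 Proof of part (b)

This is a standard Assouad argument. Split the items into sets $S_+$ and $S_-$, each of size at least $L$, and fix a ranking inside each. Let contexts be uniform on $\{1,\dots,d\}$, where $d=\lfloor\log_2N\rfloor$. Let $\Pi$ consist of the $2^d$ ways of assigning one of the two rankings to each context.

Draw $b\in\{\pm1\}^d$ uniformly and put $\Delta=\frac18\sqrt{d/T}$. In context $x$, let $y$ be the indicator of $S_+$ with probability $\frac12+b_x\Delta$, and the indicator of $S_-$ otherwise. The expected regret in a round is $2\Delta W$ times the fraction of exposure given to the worse set.

Flipping $b_x$ changes the law of the full data by relative entropy at most $16\Delta^2T/d=1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the expected fraction, averaged over $b$, is at least $1/4$ in every round. The regret is therefore at least $\Delta WT/2=W\sqrt{dT}/16$. ∎

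## Appendix F: Deviation bounds

We use Hoeffding's lemma: if $X$ takes values in an interval of length $c$, then $\ln\mathbb Ee^X\le\mathbb EX+c^2/8$. The next fact follows from this lemma and Jensen's inequality.

**Fact 9.** *If $\mathbb Ee^{\lambda X_i}\le1$ for $i=1,\dots,d$ and some $\lambda>0$, then $\mathbb E\max_iX_i\le(\ln d)/\lambda$. If each $X_i$ is a centered sum of $n$ independent variables, each taking values in an interval of length $W$, then $\mathbb E\max_iX_i\le W\sqrt{n\ln d/2}$.*
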